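\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\operatorname{adv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\title{Fast misclassification rates in polynomial time for 1-bit matrix completion under arbitrary sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 1-bit matrix completion with $d$ rows and columns and a Bayes classifier of fixed rank, PAC-Bayesian estimators reach a misclassification excess risk of order $d/n$, up to logarithms. Their loss is convex, but their prior is not log-concave, and no efficient way of computing them is known. Convex relaxations are efficient, but under an arbitrary sampling distribution they are only known to reach $\sqrt{d/n}$. We close this gap, up to a subpolynomial factor, when labels are flipped at random with unknown rates. For every fixed rank, we give a polynomial-time classifier with excess risk at most $d^{1+o(1)}\log(n)/(nh)$ under every sampling distribution, where $h$ is the noise margin. No Bernstein, incoherence or expansion condition is needed. The key ingredient is that a rare class of entries, even when the noise hides it from spectral methods, leaves a trace in the spectrum of the sampling pattern. The same rate follows for noisy pairwise clustering and for low-rank matrices of discrete ratings.
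\end{abstract}

\section{Introduction and motivation}

A classifier based on a convex surrogate loss is meant to offer two things at once: the accuracy of 0-1 risk minimization, and an efficient algorithm. For 1-bit matrix completion \citep{davenport2014}, \citet{cottet2018} proposed a PAC-Bayesian procedure based on the hinge loss. Under margin and Bernstein conditions, \citet{mai2024} gave for this procedure a misclassification excess risk bound that is minimax up to a logarithm. However, the procedure involves a non-convex optimization over factorized matrices, and it has no running time guarantee. This paper asks whether the rate can be reached in polynomial time, whatever the sampling distribution.

Formally, we observe $n$ independent copies of a pair $(X,Y)$, where $X$ is a position in a $d_1\times d_2$ matrix and $Y\in\{-1,1\}$. The law of $X$ is unknown and arbitrary. Put $d=d_1+d_2$ and $\eta(x)=\E[Y\mid X=x]$. A classifier is a sign matrix $M$, with risk
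$$
R_{0/1}(M)=\PP(Y\neq M_X).
$$
The Bayes classifier $M^*=\sign(\eta)$ has the smallest risk $R^*_{0/1}$, and the misclassification excess risk of an estimator $\hat M$ is
$$
\E\,R_{0/1}(\hat M)-R^*_{0/1}
=\E\big[\,|\eta(X)|\,\one\{\hat M_X\neq M^*_X\}\big].
$$
As in \citet{mai2024}, suppose that $M^*$ has rank at most $r$. We regard $r$ as fixed. If $|\eta(X)|\ge h$, exhaustive search achieves the fast rate $d/(nh)$ \citep{massart2006}.

Efficient methods are known to reach such rates when the sampling distribution is close to uniform \citep{klopp2014,alquier2019}, or when there is no noise \citep{herbster2016}. With noise and arbitrary sampling, max-norm methods give the slow rate $\sqrt{d/n}$ \citep{srebro2005,foygel2011,cai2013}; see also \citet{hazan2023}. These methods treat $M^*$ as a linear classifier with a large margin. For general classifiers of that kind, there is evidence that efficient algorithms cannot improve the dependence $n^{-1/2}$, even when labels are flipped at a constant rate \citep{diakonikolas2023}.

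The closest earlier result is due to \citet{guruswami2023}. Their algorithm for noisy 2-XOR on an arbitrary graph identifies the flipped labels on all but $d\,\mathrm{polylog}(d)$ edges. This is the case $r=1$ of our problem. It uses expander decomposition and spectral sparsification, and depends on the fact that a 2-XOR constraint is violated exactly when a linear form in its two variables is nonzero. For correlation clustering on arbitrary graphs, \citet{makarychev2015} approximate the number of disagreements within a factor $1+\varepsilon$ and a nearly linear additive term. At a constant noise level and for fixed $\varepsilon$, this allows an excess of order $\varepsilon n$ disagreements.

We show that the fast rate is attainable in polynomial time for every fixed rank, up to a factor $d^{o(1)}\log n$. Thus an excess risk $\varepsilon$ costs about $d/\varepsilon$ observations instead of $d/\varepsilon^2$. We assume nothing about the sampling distribution. We do assume that the probability of flipping a label depends only on that label, which is stronger than the margin condition alone.

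Section \ref{sc_main} states the main results, in the more general setting of pairs of objects with finitely many hidden types. Section \ref{sc_application} applies them to 1-bit matrix completion and to discrete ratings. Section \ref{sc_conclusion} discusses what remains open, and the proofs are in Appendix \ref{sc_proof}.

\section{Main result}
\label{sc_main}

\subsection{Framework}

Let $d\ge2$, and let $\mathcal X$ be the set of unordered pairs of distinct elements of $[d]=\{1,\dots,d\}$. We call the elements of $[d]$ vertices. A matrix corresponds to the case where the vertices are its rows and columns. We say that a function on a subset of $\mathcal X$ \emph{has $K$ types} if the vertices can be divided into at most $K$ classes so that its value at $\{i,j\}$ depends only on the classes of $i$ and $j$. Neither the classes nor the table of values is known, and the classes may have any sizes.

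Our algorithms are randomized. Running times are counted in real arithmetic operations, with the eigendecomposition of a symmetric matrix treated as a polynomial-time primitive. ``Polynomial time'' means at most $C_K(nd)^{C_0}$ operations, where $C_0$ is an absolute constant.

\subsection{Main result}
\subsubsection{Assumptions}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of $(X,Y)\in\mathcal X\times\{-1,1\}$.

\begin{assume}[Finitely many types]
\label{as_types}
The Bayes classifier agrees almost surely with a function $M^*:\mathcal X\to\{-1,1\}$ that has $K$ types.
\end{assume}

\begin{assume}[Random label noise with a margin]
\label{as_noise}
There are $h>0$ and numbers $\eta_+\in[h,1]$, $\eta_-\in[-1,-h]$ such that, almost surely, $\eta(X)=\eta_+$ if $M^*_X=1$ and $\eta(X)=\eta_-$ if $M^*_X=-1$.
\end{assume}

A sign matrix of rank $r$ has at most $2^r$ distinct rows and $2^r$ distinct columns, so it satisfies Assumption \ref{as_types} with $K=2^{r+1}$. Assumption \ref{as_noise} is the margin condition together with the usual 1-bit model $\PP(Y=1\mid X)=F(M^*_X)$, for an unknown link $F$.

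\subsubsection{Main results}

Throughout, we write
$$
\Psi_K(d)=C\exp\{(\log d)^{1-c}\},
$$
where $C,c>0$ depend only on $K$. In particular $\Psi_K(d)=d^{o(1)}$. The first result concerns a fixed design, which may be chosen by an adversary who knows $M^*$.

\begin{theorem}
\label{thm_denoise}
Let $x_1,\dots,x_n\in\mathcal X$ be arbitrary, with repetitions allowed, and let $M^*:\mathcal X\to\{-1,1\}$ have $K$ types. Let $Y_1,\dots,Y_n$ be independent signs with $\E Y_k=hM^*_{x_k}$, where $0<h\le1$. Given $K$, $h$ and the pairs $(x_k,Y_k)$, a polynomial-time algorithm returns signs $\hat M_{x_k}$ such that
$$
\E\sum_{k=1}^n\one\{\hat M_{x_k}\neq M^*_{x_k}\}
\le \Psi_K(d)\,\frac{d\log n}{h^2}.
$$
\end{theorem}

Our main theorem bounds the misclassification excess risk, and it does not require the noise levels to be known.

\begin{theorem}
\label{thm_main}
There is a polynomial-time algorithm that, given only $K$ and the sample, returns a classifier $\hat M$ with the following property. For every distribution of $(X,Y)$ satisfying Assumptions \ref{as_types} and \ref{as_noise},
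$$
\E\,R_{0/1}(\hat M)-R^*_{0/1}\le\Psi_K(d)\,\frac{d\log n}{nh}.
$$
\end{theorem}

We outline the method. The algorithm regards the sampled pairs as the edges of a graph and maintains a score on each edge. It decreases the logistic loss of the scores with respect to the unobserved noiseless labels. Each step requires a bounded function that correlates with the residual, among the edges that currently share a score. The difficult case is when only a tiny fraction of these edges is positive.

In that case there are two classes $S_1,S_2$ that are joined only by positive edges and carry a constant share of all such edges. If these edges are concentrated on few vertices, noisy vertex degrees reveal them. Otherwise there are abnormally few sampled pairs between $S_1$ and $S_2$. We show that such a hole is detected in one of two ways: by a small set of vertices found by spectral filtering, or by a product of a bounded number of leading eigenvectors of the graph. A preliminary decomposition of the graph leaves only $d^{o(1)}$ such products to try.

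\begin{remark}
Several tools are borrowed. The decomposition adapts that of \citet{arora2015}. The descent is logistic boosting \citep{friedman2000}, run separately on each level set of the scores, in the spirit of \citet{kalai2005}. Spectral filtering comes from robust statistics \citep{diakonikolas2019}. Splitting one noisy bit into independent noisier bits is the cloning device of \citet{brennan2019}, and the passage from denoising to prediction is a leave-one-out argument \citep{haussler1994}. Enlarging a nearly empty rectangle by taking non-neighbours is inspired by graph containers \citep{kleitman1982}. The main new step is Lemma \ref{lm_weak}.
\end{remark}

\subsubsection*{Examples}

\begin{exm}[Noisy pairwise clustering]
Suppose that $d$ objects form $K$ clusters. For an arbitrary list of distinct pairs, we are told whether the two objects share a cluster, and each answer is wrong independently with probability $0.49$. Theorem \ref{thm_denoise} corrects all but $d^{1+o(1)}$ answers in expectation. It does so without finding the clusters. Indeed, for $K=3$, finding clusters that agree with a list of correct answers contains graph 3-colouring.
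\end{exm}

\begin{exm}[A rarely sampled block]
Let $M^*$ equal $1$ on a block containing half of the rows and half of the columns, and $-1$ elsewhere, so that its rank is two. Suppose that each row and column is sampled about $D$ times, and that a fraction $p$ of the sample is spread evenly over the block. The positive entries contribute about $pD$ to the operator norm of the observed matrix, while constant noise contributes about $\sqrt D$. For $1/D\ll p\ll1/\sqrt D$, the block is therefore far below the noise in this norm. Yet a classifier that misses it has excess risk of order $p\gg d/n$. This is the range that separates the slow and fast rates.
\end{exm}

\section{Application}
\label{sc_application}

In this section $X$ has an arbitrary distribution on $[d_1]\times[d_2]$, and $d=d_1+d_2$.

\subsection{1-bit matrix completion}

We allow the Bayes classifier to be the sign of a real low-rank matrix whose sampled entries stay away from zero. The case where the sign matrix $M^*$ itself has rank $r$, as in \citet{mai2024}, corresponds to $L=M^*$ and $B=1$.

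\begin{theorem}
\label{thm_1bit}
Suppose that Assumption \ref{as_noise} holds with $M^*=\sign(L)$, where $L$ has rank at most $r$, $\max_{i,j}|L_{ij}|\le B$, and $|L_X|\ge1$ almost surely. Given $r$, $B$ and the sample, a polynomial-time algorithm returns $\hat M$ such that
$$
\E\,R_{0/1}(\hat M)-R^*_{0/1}\le\Psi_K(d)\,\frac{(d_1+d_2)\log n}{nh},
\qquad K=2\lceil4rB\rceil^r.
$$
Conversely, let $d_1\ge d_2$, $h\le1/2$ and $n\ge d_1/h^2$. For every estimator, some distribution satisfying these assumptions with $r=B=1$ gives an excess risk of at least $(d_1-1)/(32nh)$.
\end{theorem}

\begin{remark}
The lower bound is a standard Assouad argument, included for completeness. It shows that, for fixed $r$ and $B$, the polynomial-time rate has the optimal exponents in $d$, $n$ and $h$ simultaneously.
\end{remark}

\subsection{Completion of discrete ratings}

Let $\mathcal S\subset\mathbb R$ be a fixed finite set, such as $\{1,\dots,5\}$. Let $L\in\mathcal S^{d_1\times d_2}$ have rank at most $r$. We observe $n$ independent copies of $(X,Y)$, where
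$$
Y=L_X+\varepsilon
$$
and $\varepsilon$ is independent of $X$ with a fixed, known law, for instance a Gaussian one.

\begin{theorem}
\label{thm_ratings}
A polynomial-time algorithm returns $\hat L$ such that
$$
\E\,(\hat L_X-L_X)^2\le C'\,\Psi_K(d)\,\frac{(d_1+d_2)\log n}{n},
\qquad K=2|\mathcal S|^r,
$$
where $C'$ depends only on $\mathcal S$ and on the law of $\varepsilon$.
\end{theorem}

\begin{remark}
The error is measured under the sampling distribution, as it must be when some entries are never sampled. No moment condition on $\varepsilon$ is needed.
\end{remark}

\section{Concluding discussions}
\label{sc_conclusion}

For a Bayes matrix of fixed rank observed through random label noise, requiring polynomial time costs at most a factor $d^{o(1)}\log n$ in the minimax misclassification rate over all sampling distributions. Our classifier need not have low rank, and we do not claim that the Gibbs posterior itself can be computed efficiently.

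The result has two main limitations. First, the proof gives $c=2^{-O(K^6)}$, so it settles the exponent of the rate without providing a practical method. We do not know whether $\Psi_K(d)$ can be replaced by a power of $\log d$. Second, the flip probabilities may depend on the label but not otherwise on the entry. We use this to obtain unbiased measurements of a nonnegative signal, namely the indicator of the rare label. The margin condition alone does not provide such measurements, and that case is not covered here.

\appendix
\section{Proofs}
\label{sc_proof}

Fix $K$ and put
$$
\delta=\frac1{16K^2},\quad m_1=\frac{16}{\delta^3},\quad m_2=\frac1\delta,\quad m=m_1+m_2,\quad c_0=4^{-m-2},
$$
$$
\ell=\log d,\qquad \beta=\ell^{-c_0},\qquad \Gamma=d^\beta=\exp(\ell^{1-c_0}).
$$
Constants $C$ depend only on $K$, and asymptotic notation refers to $d\to\infty$ with $K$ fixed. Note that $\Gamma=d^{o(1)}$, while $\Gamma$ grows faster than every power of $e^{\sqrt\ell}$.

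Let $z\in\{0,1\}^E$ label the edges of a simple graph. A \emph{$\sigma$-oracle} for $z$ returns, at each call, a vector $y=z+\xi$. The noise variables are independent across edges and calls, and satisfy $\E e^{t\xi_e}\le e^{\sigma^2t^2/2}$ for all real $t$.

We use two published results.
\begin{itemize}
\item For such noise variables and fixed symmetric $k\times k$ matrices $A_e$,
\begin{equation}
\label{eq_tropp}
\PP\Big(\Big\|\sum_e\xi_eA_e\Big\|_{\rm op}\ge t\Big)
\le2k\exp\Big(-\frac{t^2}{2\sigma^2\|\sum_eA_e^2\|_{\rm op}}\Big).
\end{equation}
This is the master tail bound of \citet{tropp2012}, applied with $\E e^{s\xi_eA_e}\preceq e^{s^2\sigma^2A_e^2/2}$. For $k=1$ it is the usual sub-Gaussian bound.
\item Given a real matrix $A$, a deterministic polynomial-time algorithm finds sets $S,S'$ for which $|\sum_{i\in S,j\in S'}A_{ij}|$ is at least an absolute constant times its maximum over all pairs of sets \citep{alon2006}.
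\end{itemize}

\subsection{Proof of Section \ref{sc_main}}

\begin{proof}[\bf Proof of Theorem \ref{thm_denoise}]
We simulate an oracle and apply Lemma \ref{lm_boost} below. Let $T=\lceil\Gamma^4\rceil$ and $\vartheta=h/(2T)$. Let $Q_\pm$ be the law of $T$ independent signs with mean $\pm\vartheta$. At every $w\in\{-1,1\}^T$,
$$
\frac{|Q_+(w)-Q_-(w)|}{Q_+(w)+Q_-(w)}
=\tanh\Big(\Big|\sum_tw_t\Big|\operatorname{artanh}\vartheta\Big)\le2T\vartheta=h.
$$
Hence
$$
\frac{Q_++Q_-}2+\frac{Y_k}h\cdot\frac{Q_+-Q_-}2
$$
is a probability distribution. It is easy to sample, since its mass at $w$ depends only on $\sum_tw_t$. Draw $W_k$ from it, independently for each $k$. Averaging over $Y_k$ shows that $W_k$ has law $Q_+$ or $Q_-$ according to the sign of $M^*_{x_k}$.

Put $z=(1+M^*)/2$. The variables $\frac12+W_{k,t}/(2\vartheta)$ are independent and have mean $z_{x_k}$. By Hoeffding's lemma, they are sub-Gaussian with parameter $T/h$.

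For $0\le q\le\log_2n$, let $E_q$ be the set of pairs whose multiplicity in the design lies in $[2^q,2^{q+1})$. Averaging over repetitions provides $T$ calls to a $\sigma_q$-oracle on the simple graph $E_q$, with $\sigma_q^2=T^2/(2^qh^2)$. By Lemma \ref{lm_boost}, the expected number of errors on $E_q$, counted with multiplicity, is at most
$$
2^{q+1}C\sigma_q^2\Gamma^{13}d\le C\Gamma^{21}d/h^2.
$$
Sum over $q$, and use $\Gamma^{21}\le C\exp(\ell^{1-c_0/2})$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$.

Suppose first that $\eta(X)=h'M^*_X$ for a known $h'\le1/2$. To predict at $x\in\mathcal X$, append $x$ to the first part, with a uniformly random sign as its label. Run the algorithm of Theorem \ref{thm_denoise}, and let $\hat M_x$ be its output at $x$.

A true label takes each value with probability at least $1/4$. Using the random sign in its place therefore at most doubles the probability of any event. If $x=X$ and its true label is used, the $n_1+1$ observations are exchangeable, and the algorithm treats them symmetrically. Thus
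\begin{equation}
\label{eq_loo}
\PP(\hat M_X\ne M^*_X)\le\frac{2\Psi_K(d)\,d\log(n_1+1)}{(n_1+1)h'^2}.
\end{equation}

In general, consider all pairs $-1\le\eta'_-<0<\eta'_+\le1$ of multiples of $n^{-2}$. For each pair, put $\bar\eta=(\eta'_++\eta'_-)/2$ and $h'=(\eta'_+-\eta'_-)/4$. Replace each label $Y_k$ of the first part by a random sign with conditional mean $(Y_k-\bar\eta)/2$, and build the classifier above. This gives $n^4$ candidates $\hat M^j$, with excess risks $\mathcal E_j$.

One pair is obtained by rounding $\eta_+$ up and $\eta_-$ down. For this pair, $h'\ge h/2$ and $|\eta(X)|\le4h'$. The law of the sample is within $1/n$ in total variation of the law with parameters $\eta'_\pm$, under which the new labels have conditional mean $h'M^*_X$. So \eqref{eq_loo} gives
$$
\E\min_j\mathcal E_j\le C\Psi_K(d)\frac{d\log n}{nh}.
$$

Let $\hat\jmath$ minimize the number of errors on the second part. Condition on the candidates, and put $\Delta_{jk}=\one\{\hat M^j_{X_k}\ne Y_k\}-\one\{M^*_{X_k}\ne Y_k\}$. Then $\E\Delta_{jk}=\mathcal E_j$ and $\E\Delta_{jk}^2\le\mathcal E_j/h$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,
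$$
\E\exp\Big(\frac{n_2h}4\mathcal E_j-\frac h2\sum_{k>n_1}\Delta_{jk}\Big)\le1.
$$
Summing over $j$ and applying Jensen's inequality, we get
$$
\E\,\mathcal E_{\hat\jmath}\le2\min_j\mathcal E_j+\frac{16\log n}{n_2h}.
$$
Average over the candidates and enlarge the constant in $\Psi_K$.
\end{proof}

\subsection{Proof of Section \ref{sc_application}}

\begin{proof}[\bf Proof of Theorem \ref{thm_1bit}]
Choose $\operatorname{rank}(L)$ rows of $L$ spanning a parallelotope of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Hence $L_{ij}=u_i^\top v_j$ with $u_i\in[-1,1]^r$ and $v_j\in[-B,B]^r$.

Cut each of these two cubes into $\lceil4rB\rceil^r$ equal subcubes, and classify rows and columns accordingly. On the product of a row class and a column class, $L$ varies by at most $rB/(2rB)+r/(2r)=1$. All entries of this block with $|L_{ij}|\ge1$ therefore have the same sign. So Assumption \ref{as_types} holds, and Theorem \ref{thm_main} applies.

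For the lower bound, put mass $w=1/(8nh^2)$ on each entry $(i,1)$ with $i<d_1$, and the remaining mass on $(d_1,1)$. Let $M^*_{ij}=\omega_i$ for independent uniform signs $\omega_i$, and let $\eta=hM^*$. For $i<d_1$, two sample laws that differ only in $\omega_i$ have Kullback--Leibler divergence
$$
nwh\log\frac{1+h}{1-h}\le4nwh^2=\frac12.
$$
By Pinsker's inequality, any estimator errs at $(i,1)$ with probability at least $1/4$. Its average excess risk is thus at least $(d_1-1)wh/4$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_ratings}]
The laws of $s+\varepsilon$, $s\in\mathcal S$, are linearly independent. Indeed, the characteristic function of $\varepsilon$ does not vanish near zero, and the functions $t\mapsto e^{ist}$ are independent on every interval. Their distribution functions are therefore linearly independent on some set of $|\mathcal S|$ points. It follows that there are $h\in(0,1]$ and step functions $\psi_s:\mathbb R\to[-1,1]$ such that
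$$
\E\,\psi_s(s'+\varepsilon)=h\,(2\cdot\one\{s'=s\}-1),\qquad s,s'\in\mathcal S.
$$

The matrix $L$ has at most $|\mathcal S|^r$ distinct rows and as many distinct columns. For each $s$, replace $Y_k$ by a random sign with mean $\psi_s(Y_k)$, and apply Theorem \ref{thm_main}. The resulting classifier decides whether $L_X=s$ with error probability at most $\Psi_K(d)\,d\log(n)/(nh^2)$. Let $\hat L_x$ be a value whose classifier accepts $x$, or any element of $\mathcal S$ if there is none. A union bound over $s$ completes the proof.
\end{proof}

\subsection{Lemmas}

\begin{lemma}[Denoising with an oracle]
\label{lm_boost}
Let $z\in\{0,1\}^E$ have $K$ types, where $E$ is a simple graph on $[d]$, and let $\sigma>0$. With at most $\lceil\Gamma^4\rceil$ calls to a $\sigma$-oracle, a polynomial-time algorithm returns $\hat z$ with
$$
\E\,\#\{e:\hat z_e\ne z_e\}\le C\sigma^2\Gamma^{13}d.
$$
\end{lemma}

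The proof rests on Lemmas \ref{lm_decomp} and \ref{lm_weak}. In these, and in Lemma \ref{lm_filter}, we assume $d\ge d_0$ for a sufficiently large $d_0=d_0(K)$.

Let $H$ be a simple graph with vertex set $V\subseteq[d]$, with $N\ge1$ edges and no isolated vertex. Put $\pi(i)=\deg(i)/(2N)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Let $Pg(i)$ be the average of $g$ over the neighbours of $i$. If $\E_H$ denotes the average over a uniform oriented edge $(I,J)$, then
$$
\E_H[f(I)g(J)]=\langle f,Pg\rangle.
$$
The operator $P$ is a self-adjoint contraction. Let $(\varphi_l)$ be an orthonormal eigenbasis, with eigenvalues $(\lambda_l)$. The density of the $t$-step random walk from $i$ is $\kappa^i_t=P^t(\one_{\{i\}}/\pi(i))$, and
\begin{equation}
\label{eq_heat}
\|\kappa^i_t\|^2=\sum_l\lambda_l^{2t}\varphi_l(i)^2.
\end{equation}
Call $H$ \emph{$D$-good} if all its degrees are at least $D$ and
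\begin{equation}
\label{eq_good}
\|\kappa^i_t\|^2\le\exp\Big(\frac{11\ell}{\beta t}\Big)
\quad\text{for all $i\in V$ and all integers $1\le t\le\ell$.}
\end{equation}

\begin{lemma}[Decomposition]
\label{lm_decomp}
For $D\ge1$, the edges of any simple graph on $[d]$ can be partitioned in polynomial time into $D$-good graphs and a remainder of at most $\Gamma^3Dd$ edges.
\end{lemma}

\begin{lemma}[A direction of descent]
\label{lm_weak}
Let $\sigma\ge1$, $0<p\le1/2$ and $D=\sigma^2\Gamma^3/p$. Let $H$ be $D$-good, and let $z$ be a $\{0,1\}$-labelling of its edges with $K$ types. With at most $\ell$ calls to a $\sigma$-oracle, a polynomial-time algorithm finds numbers $f_e\in[-1,1]$ such that, with probability at least $1-d^{-5}$,
$$
\sum_{e\in H}f_e(z_e-p)\ge\Gamma^{-1}\sum_{e\in H}|z_e-p|.
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_boost}]
Thresholding one call at $1/2$ makes at most $d^2e^{-1/(8\sigma^2)}$ errors in expectation. This is at most $C\sigma^2$ if $d<d_0$ or $\sigma^2\le1/(32\ell)$. Otherwise we replace $\sigma$ by $\max(\sigma,1)$, which multiplies $\sigma^2$ by at most $32\ell\le\Gamma$. It thus suffices to prove the bound $4\sigma^2\Gamma^{12}d$ for $\sigma\ge1$ and $d\ge d_0$.

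Put $\gamma=1/\lceil2\Gamma\rceil$ and $R=\lceil2\ell\rceil$. We maintain scores $\theta_e\in[-R,R]$ that are multiples of $\gamma^2/2$, starting from zero. They take at most $4R/\gamma^2+1\le\Gamma^3$ values. With $\phi(u)=\log(1+e^{-u})$, define
$$
p_e=\frac1{1+e^{-\theta_e}},\qquad
\Phi=\sum_e\phi\big((2z_e-1)\theta_e\big),\qquad
W=\sum_e|z_e-p_e|.
$$

One round proceeds as follows. Consider the edges with a common value $p_e=p\le1/2$. Apply Lemma \ref{lm_decomp} with $D=\sigma^2\Gamma^3/p$, and then Lemma \ref{lm_weak} to each good graph. On the remainder $E_0$, set $f=1$, so that
$$
\sum_{E_0}(z_e-p)\ge\sum_{E_0}|z_e-p|-2p|E_0|\ge\sum_{E_0}|z_e-p|-2\sigma^2\Gamma^6d.
$$
If $p>1/2$, do the same with $1-z$ and $1-p$, and change the sign of $f$. All these graphs are edge-disjoint, so they can share the same $\ell$ oracle calls. Round each $f_e$ to the nearest multiple of $\gamma$. If every application of Lemma \ref{lm_weak} succeeds, then, since $\Gamma^{-1}\ge2\gamma$,
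\begin{equation}
\label{eq_descent}
\sum_ef_e(z_e-p_e)\ge\gamma W-2\sigma^2\Gamma^9d.
\end{equation}
Add $\gamma f_e/2$ to $\theta_e$, and clip the result to $[-R,R]$.

We have $\partial\Phi/\partial\theta_e=-(z_e-p_e)$. Moreover $\phi''\le|\phi'|$, which implies
$$
\phi(u+v)\le\phi(u)+v\phi'(u)+v^2|\phi'(u)|\qquad\text{for }|v|\le1/2.
$$
Clipping increases $\Phi$ by at most $d^2e^{-R}\le1$. Finally, $\phi\le2(1+R)|\phi'|$ on $[-R,R]$, so $\Phi\le2(1+R)W$. By \eqref{eq_descent}, the new value of $\Phi$ is at most
$$
\Phi-\frac{\gamma^2}4W+\gamma\sigma^2\Gamma^9d+1\le(1-\Gamma^{-3})\Phi+\sigma^2\Gamma^9d.
$$

Initially $\Phi\le d^2$. After $\lceil2\ell\Gamma^3\rceil$ rounds, which use at most $\Gamma^4$ calls, we have $\Phi\le2\sigma^2\Gamma^{12}d$. The rule $\hat z_e=\one\{\theta_e>0\}$ then makes at most $\Phi/\log2\le3\sigma^2\Gamma^{12}d$ errors. Each round uses fresh calls, so Lemma \ref{lm_weak} applies conditionally on the previous rounds. It is used at most $d^3$ times, so failures add at most one to the expected number of errors.
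\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm_decomp}]
For $S\subseteq V$, let $N_S$ be the number of edges inside $S$, and let $\vol(S)$ be the sum of its degrees. We first show that if $H$ violates \eqref{eq_good}, then we can find a nonempty proper subset $S$ with
\begin{equation}
\label{eq_split}
N_S^{1-\beta}\ge\vol(S)\,N^{-\beta}.
\end{equation}

Suppose that $\|\kappa^i_t\|^2>Z:=\rho^{-11/\beta}$, where $\rho=e^{-\ell/t}\le1/e$. The norms $\|\kappa^i_s\|$ are nonincreasing in $s$ and lie in $[1,d]$. Hence $\|\kappa^i_{s+1}\|\ge\rho\|\kappa^i_s\|$ for some $s<t$. The nonnegative function
$$
f=\frac{\kappa^i_s}{\|\kappa^i_s\|}+\frac{\kappa^i_{s+1}}{\|\kappa^i_{s+1}\|}
$$
satisfies $\|f\|\le2$, $\langle f,1\rangle\le2/\sqrt Z$ and $\langle f,Pf\rangle\ge2\rho$. Put $\tau=\rho\sqrt Z/4$ and $g=(f-\tau)_+$. Then
$$
\langle g,Pg\rangle\ge\langle f,Pf\rangle-2\tau\langle f,1\rangle\ge\rho,
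\qquad
\pi(g>0)\le\frac8{\rho Z}\le\rho^{7/\beta}.
$$
By Cauchy--Schwarz, $\langle g,Pg\rangle^2\le2\|g\|^2\,\E_H\min\{g(I),g(J)\}^2$. As $\|g\|\le2$, this gives
$$
\E_H\min\{g(I),g(J)\}^2\ge\frac{\rho^2}{32}\|g\|^2.
$$
Write both sides as integrals over the level sets of $g^2$. Some nonempty level set $S$ then has $N_S\ge\rho^2\vol(S)/64\ge\rho^7\vol(S)$. Also $N_S\le\pi(S)N\le\rho^{7/\beta}N$. These two inequalities give \eqref{eq_split}.

One \emph{pass} is the following recursion. If some vertex has degree below $D$, move its edges to the remainder, delete it, and continue. If the graph is $D$-good, output it. Otherwise find $S$ as above, and recurse on the graphs induced by $S$ and by its complement. Edges between these two sets are left for the next pass.

By induction on the number of vertices, a pass assigns at least $N^{1-\beta}$ edges to good graphs or to the remainder. For a deleted vertex of degree $k$, this follows from $k+(N-k)^{1-\beta}\ge N^{1-\beta}$. For a split, it follows from \eqref{eq_split} and
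$$
N_{V\setminus S}^{1-\beta}\ge(N-\vol(S))N^{-\beta}.
$$
Since $N^{-\beta}\ge\Gamma^{-2}$, at most $2\ell\Gamma^2+1\le\Gamma^3$ passes are needed. Each adds at most $Dd$ edges to the remainder.
\end{proof}

For the last two proofs, we work under the hypotheses of Lemma \ref{lm_weak}. Define the normalized degree of the positive edges, and its mean, by
$$
a(i)=\frac1{p\deg(i)}\sum_{e\ni i}z_e,\qquad \mu=\langle a,1\rangle=\frac1{Np}\sum_ez_e.
$$
Replacing $z$ by the answer to an oracle call defines an estimate $\hat a$. For an integer $q\ge0$, let $\Pi_q$ be the orthogonal projection onto
$$
\mathcal V_q=\operatorname{span}\{\varphi_l:|\lambda_l|\ge e^{-q}\},
$$
and put $q_*=\lceil3\ell\rceil$. We say that an event is \emph{very likely} if it fails with probability at most $d^{O(1)}e^{-\sqrt\Gamma}$. An intersection of polynomially many such events has probability at least $1-d^{-5}$.

\begin{lemma}[An exceptional set]
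\label{lm_filter}
With $\lfloor\sqrt\ell\rfloor+3$ oracle calls, one can compute in polynomial time a set $U\subseteq V$ with the following property. If $p\le\delta^9$ and $\mu\le2$, then it is very likely that:
\begin{enumerate}
\item[(i)] $\pi(U)\le\delta$;
\item[(ii)] $a\le\delta^2/\sqrt p$ and $Pa\le16/\delta$ outside $U$;
\item[(iii)] with $b=1+a\one_{U^c}$, for all $0\le q\le q_*$ and $g\in\mathcal V_q$,
$$
\langle b,g^2\rangle\le L_q\|g\|^2,\qquad L_q:=e^{4\sqrt\ell}\,(1+e^q\Gamma^{-2}).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Recall that $pD=\sigma^2\Gamma^3$. The error $\hat a(i)-a(i)$ is sub-Gaussian with parameter $\sigma/(p\sqrt D)=\Gamma^{-3/2}/\sqrt p$. The error $P(\hat a-a)(j)$ is a linear form in $\xi$ whose squared coefficients sum to at most
$$
\sum_{i\sim j}\frac2{p^2\deg(j)^2\deg(i)}\le\frac2{(pD)^2}.
$$
So it is very likely that $|\hat a-a|\le\delta^2/(3\sqrt p)$ and $|P\hat a-Pa|\le1$ everywhere. Put in $U$ the two sets
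$$
\{\hat a>2\delta^2/(3\sqrt p)\}\qquad\text{and}\qquad\{P\hat a>16/\delta-1\}.
$$
This ensures (ii). On the first set $a\ge\delta^2/(3\sqrt p)$, and on the second $Pa\ge8/\delta$. By Markov's inequality, each has measure at most $\delta/4$.

For (iii), fix $q$; the different values of $q$ share the oracle calls. Let $\boldsymbol\varphi(i)$ be the vector of the values at $i$ of the eigenfunctions spanning $\mathcal V_q$. Then $\sum_i\pi(i)\boldsymbol\varphi(i)\boldsymbol\varphi(i)^\top$ is the identity. By \eqref{eq_heat},
$$
|\boldsymbol\varphi(i)|^2\le e^{2q}\|\kappa^i_1\|^2
=e^{2q}\sum_{j\sim i}\frac{2N}{\deg(i)^2\deg(j)}\le\frac{2Ne^{2q}}{D^2}.
$$
For a fixed set $S$, the quadratic form $g\mapsto\langle a\one_{S^c},g^2\rangle$ on $\mathcal V_q$ has matrix $\sum_ez_eA_e$, where
$$
A_e=\frac1{2Np}\sum_{i\in e\setminus S}\boldsymbol\varphi(i)\boldsymbol\varphi(i)^\top.
$$
Using $(A+A')^2\preceq2A^2+2A'^2$, we get $\|\sum_eA_e^2\|_{\rm op}\le2e^{2q}/(pD)^2$. By \eqref{eq_tropp}, it is very likely that a fresh call estimates this form within $\nu:=e^q\Gamma^{-2}$ in operator norm.

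Put $\Lambda_t=6^t(4e^{2\sqrt\ell}+\nu)$ and $S_0=\emptyset$. At step $t$, estimate the form $Q_t(g)=\langle a\one_{S_t^c},g^2\rangle$ with a fresh call. Let $\mathcal W_t$ be the span of the eigenvectors of the estimate with eigenvalue above $\Lambda_t$, and let $r_t=\dim\mathcal W_t$. Let $\tau_t$ be the sum of the squares of the functions in an orthonormal basis of $\mathcal W_t$. Set
$$
S_{t+1}=S_t\cup\{\tau_t>e^{\sqrt\ell}r_t\}.
$$
Since $\langle\tau_t,1\rangle=r_t$, this adds measure at most $e^{-\sqrt\ell}$.

Take a unit vector $g\in\mathcal W_{t+1}$, and write $g=g'+g''$ with $g'\in\mathcal W_t$ and $g''\perp\mathcal W_t$. Because $a\ge0$, we have $0\le Q_{t+1}\le Q_t$. Therefore
$$
5\Lambda_t\le Q_{t+1}(g)\le2Q_{t+1}(g')+2Q_t(g'')\le2Q_{t+1}(g')+4\Lambda_t.
$$
Summing over an orthonormal basis of $\mathcal W_{t+1}$ gives
$$
\tfrac12r_{t+1}\Lambda_t\le\operatorname{tr}\big(Q_{t+1}|_{\mathcal W_t}\big)
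=\langle a\one_{S_{t+1}^c},\tau_t\rangle\le2e^{\sqrt\ell}r_t.
$$
Thus $r_{t+1}\le e^{-\sqrt\ell}r_t$. As $r_0\le d$, we have $r_t=0$ at $t=\lfloor\sqrt\ell\rfloor+1$. For this $t$,
$$
Q_t(g)\le2\Lambda_t\|g\|^2\le(L_q-1)\|g\|^2.
$$
Add $S_t$ to $U$, for every $q\le q_*$. This ensures (iii), and the added measure is $O(\ell^{3/2}e^{-\sqrt\ell})\le\delta/2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lm_weak}]
For a function $F$ on oriented edges, put
$$
\mathbb A[F]=\frac1p\,\E_H\big[z_{\{I,J\}}F(I,J)\big],\qquad \adv(F)=\mathbb A[F]-\E_H[F].
$$
Thus $\mathbb A$ is a nonnegative measure of mass $\mu$, and both its marginals have density $a$ with respect to $\pi$. Write $u\otimes v$ for the function $u(I)v(J)$. Call $F$ a \emph{test} if $|F|\le1$.

We will build a list of $d^{O(1)}$ tests that is very likely to contain one with
\begin{equation}
\label{eq_goal}
|\adv(F)|\ge\Gamma^{-1/2}(1+\mu)/3.
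\end{equation}
This suffices. A fresh call estimates each advantage with a sub-Gaussian error of parameter $\sigma/(p\sqrt N)\le\sqrt2\,\Gamma^{-3}$, because $N\ge D^2/2$. It is very likely that all these errors are below $\Gamma^{-2}$. The best test according to the estimates, with the appropriate sign, then has advantage at least $\Gamma^{-1}(1+\mu)$. Let $f_e$ be its average over the two orientations of $e$. Then
$$
\sum_ef_e(z_e-p)=Np\,\adv(F)\ge\Gamma^{-1}Np(1+\mu)\ge\Gamma^{-1}\sum_e|z_e-p|.
$$

The list always contains the constant $1$, which satisfies \eqref{eq_goal} if $\mu\notin[1/2,2]$. From now on, assume that $\mu\in[1/2,2]$. It is enough to find a test with $|\adv(F)|\ge\Gamma^{-1/2}$. The construction of the list does not use $\mu$.

\medskip\noindent\emph{Step 1: the case $p>\delta^9$.}
We have $|z_e/p-1|\ge1$ on every edge, and $z$ is constant between any two classes. Hence some pair of classes satisfies $|\adv(\one_{S_1}\otimes\one_{S_2})|\ge K^{-2}$.

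For any two subsets $S,S'$ of $V$, the estimate of $\adv(\one_S\otimes\one_{S'})$ from one call errs by more than $\Gamma^{-1}$ with probability at most
$$
2\exp\Big(-\frac{Np^2}{2\sigma^2\Gamma^2}\Big)\le2\exp\big(-\delta^9\Gamma|V|/4\big),
$$
since $N\ge D|V|/2$. It is therefore very likely that all $4^{|V|}$ estimates are accurate to $\Gamma^{-1}$. The algorithm of \citet{alon2006}, applied to the noisy matrix, then gives a test whose advantage is at least a constant times $K^{-2}$ in absolute value.

\medskip
In the remaining steps, $p\le\delta^9$. Let $U$ and $b$ be as in Lemma \ref{lm_filter}, and suppose that (i)--(iii) hold. Add $\one_U\otimes1$ to the list. Its advantage is at least $\delta$ if $\langle a,\one_U\rangle\ge2\delta$. We may thus assume that $\langle a,\one_U\rangle<2\delta$.

\medskip\noindent\emph{Step 2: a polynomial in averaged functions has constant advantage.}
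Some pair of classes satisfies $\mathbb A(S_1\times S_2)\ge\mu/K^2\ge8\delta$. All edges between these two classes have $z_e=1$. For $k=1,2$, put $S_k'=S_k\setminus U$ and $s_k=a\one_{S_k'}$. Then $\mathbb A(S_1'\times S_2')\ge4\delta$. By (ii),
\begin{equation}
\label{eq_hole}
\langle s_2,Ps_1\rangle\le\frac{\delta^4}p\,\E_H[\one_{S_1}\otimes\one_{S_2}]
=\delta^4\,\mathbb A(S_1\times S_2)\le2\delta^4.
\end{equation}
Define
$$
v=\one_{U^c}\Big(1-\frac\delta{16}Ps_1\Big)^{m_1},\qquad u=\one_{U^c}(1-Pv)^{m_2}.
$$
By (ii), both functions take values in $[0,1]$. The inequality $x(1-x)^k\le1/k$ on $[0,1]$ gives
$$
\E_H[u\otimes v]=\langle u,Pv\rangle\le\frac1{m_2}=\delta,
\qquad
\langle s_1,Pv\rangle=\langle Ps_1,v\rangle\le\frac{16}{\delta m_1}=\delta^2.
$$
Using $1-(1-x)^k\le kx$ and \eqref{eq_hole}, we also have
$$
\langle s_1,1-u\rangle\le m_2\langle s_1,Pv\rangle\le\delta,
\qquad
\langle s_2,1-v\rangle\le\delta^{-2}\langle s_2,Ps_1\rangle\le\delta.
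$$
Integrating $u(I)v(J)\ge1-(1-u(I))-(1-v(J))$ over $S_1'\times S_2'$ yields $\mathbb A[u\otimes v]\ge2\delta$. Hence
\begin{equation}
\label{eq_poly}
\adv(u\otimes v)\ge\delta.
\end{equation}

This test is not known to the algorithm, but it has a useful form. Since $P1=1$,
\begin{equation}
\label{eq_product}
u(I)v(J)=\one_{U^c}(I)\one_{U^c}(J)\prod_{j=1}^m(Pw_j)(I_j),
\end{equation}
where $(w_j,I_j)=(1-v,I)$ for $j\le m_2$, and $(w_j,I_j)=(1-\delta s_1/16,J)$ for $j>m_2$. In both cases $|w_j|\le b$ everywhere, and $|Pw_j|\le1$ outside $U$.

\medskip\noindent\emph{Step 3: each factor is close to a leading eigenspace.}
We claim that, for $|w|\le b$ and every integer $0\le x\le\log\Gamma$,
\begin{equation}
\label{eq_approx}
\langle b,|Pw-\Pi_xPw|\rangle\le e^{5\sqrt\ell-x}.
\end{equation}
Since $\langle b,1\rangle\le3$, Cauchy--Schwarz and (iii) give $\langle b,|g|\rangle\le\sqrt{3L_q}\,\|g\|$ for $g\in\mathcal V_q$. For $1\le q\le q_*$, let $w^{(q)}=(\Pi_q-\Pi_{q-1})w$. Then
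$$
\|w^{(q)}\|^2=\langle w,w^{(q)}\rangle\le\langle b,|w^{(q)}|\rangle\le\sqrt{3L_q}\,\|w^{(q)}\|.
$$
As $\|Pw^{(q)}\|\le e^{1-q}\|w^{(q)}\|$, it follows that
$$
\langle b,|Pw^{(q)}|\rangle\le3L_qe^{1-q}\le9e^{4\sqrt\ell}(e^{-q}+\Gamma^{-2}).
$$
For the rest of the spectrum, note that $b\le1+1/p\le1+D\le d$. Therefore
$$
\langle b,|P(w-\Pi_{q_*}w)|\rangle\le e^{-q_*}\|b\|^2\le3d^{-2}.
$$
Summing over $x<q\le q_*$ and using $q_*\Gamma^{-2}\le e^{-x}$ proves \eqref{eq_approx}.

\medskip\noindent\emph{Step 4: a product of eigenfunctions has noticeable advantage.}
The projections in \eqref{eq_approx} may be large at some vertices. We therefore approximate each factor much more accurately than the previous one. For $1\le j\le m+1$, put
$$
\epsilon_j=4^{-j},\qquad x_j=\lceil\ell^{1-\epsilon_j}\rceil,\qquad
k_j=\max_{i\in V}\sum_{l:\,|\lambda_l|\ge e^{-x_j}}\varphi_l(i)^2.
$$
For $j\le m$, apply \eqref{eq_heat} and \eqref{eq_good} with $t=\lceil\ell^{\epsilon_j/2}\rceil$. Since $c_0\le\epsilon_j/16$,
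\begin{equation}
\label{eq_scales}
\log k_j\le2tx_j+\frac{11\ell^{1+c_0}}t=O\big(\ell^{1-7\epsilon_j/16}\big)=o(x_{j+1}).
\end{equation}
Also $\sqrt\ell=o(x_1)$ and $x_{m+1}=o(\log\Gamma)$.

Let $\bar\varphi_l=\varphi_l/\max_i|\varphi_l(i)|$. The space $\mathcal V_{x_j}$ has dimension at most $k_j$. Each of its basis functions satisfies $|\varphi_l|\le\sqrt{k_j}$, and so $|\langle w_j,\varphi_l\rangle|\le3\sqrt{k_j}$. Hence $g_j:=\Pi_{x_j}Pw_j$ is a combination of the $\bar\varphi_l\in\mathcal V_{x_j}$ whose coefficients have absolute sum at most $3k_j^2$. In particular $|g_j|\le3k_j^2$.

In \eqref{eq_product}, replace $Pw_j$ by $g_j$ in the order $j=1,\dots,m$. The factors not yet replaced are bounded by one outside $U$. There, the marginals of $\mathbb A+\E_H$ have density $b$. By \eqref{eq_approx} and \eqref{eq_scales}, the $j$th replacement changes the advantage by at most
$$
\Big(\prod_{j'<j}3k_{j'}^2\Big)\langle b,|Pw_j-g_j|\rangle\le\exp\big(o(x_j)-x_j\big)=o(1).
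$$
By \eqref{eq_poly}, the final function has advantage at least $\delta/2$. It is a linear combination of the tests
\begin{equation}
\label{eq_monomials}
\one_{U^c}(I)\one_{U^c}(J)\prod_{j=1}^m\bar\varphi_{l_j}(I_j),
\qquad|\lambda_{l_j}|\ge e^{-x_j},
\end{equation}
with coefficients of absolute sum at most $\prod_{j\le m}3k_j^2=\Gamma^{o(1)}$. One of these tests therefore has $|\adv|\ge\Gamma^{-1/2}$.

There are at most $\prod_{j\le m}k_j\le\Gamma$ tests of the form \eqref{eq_monomials}, and they are computed from $H$ and $U$ alone. Adding them to the list completes the proof.
\end{proof}

\end{document}
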